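# NONPARAMETRIC ESTIMATION FOR PIECEWISE-DETERMINISTIC MARKOV PROCESSES FROM THE CROSSING TIMES OF A SINGLE LEVEL

Claude

*Autonomous unpublished manuscript*

### Abstract

We study a piecewise-deterministic Markov process with a known positive drift, a state-dependent jump intensity, and independent, identically distributed downward jumps. All that is recorded is whether the process is above or below one fixed level. The intensity and the jump size density are both unknown, and are assumed to be smooth and positive. First, we prove that for a recurrent process this record determines both functions everywhere, provided that the ratio of intensity to drift has a nonzero derivative at the level. Secondly, we assume in addition that the logarithm of the jump size density has a nonzero second derivative at the origin. For Hölder smoothness $\beta>2$ and $n$ observed cycles, we then estimate the jump size density and the intensity above the level at rate $n^{-\beta/(2\beta+1)}$, and the intensity below the level at rate $n^{-\beta/(2\beta+3)}$, in $L^1$ on compact intervals. If the drift, its reciprocal, and its derivative are bounded, these rates are minimax, and the first cannot be improved by observing the whole path. In the ergodic case, under known local bounds, we also estimate the stationary density locally uniformly consistently.

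*Keywords:* Piecewise-deterministic Markov process; level crossing; identifiability; inverse problem; minimax rate; stationary density

2020 Mathematics Subject Classification: Primary 62G20; Secondary 62M05, 60J25

## 1. Introduction

Consider a piecewise-deterministic Markov process (PDMP) on the real line which rises with speed $\mu(x)$ and falls by jumps. The jumps occur with intensity $\lambda(x)$, and their sizes are independent with density $j$. Stress release processes have this form, as do risk processes with state-dependent premium or claim rates. The general theory can be found in Davis (1993).

Rice's formula $\nu(x)=\mu(x)f(x)$, proved for PDMPs by Borovkov and Last (2008), links the stationary density $f$ to the intensity $\nu(x)$ of upcrossings of level $x$. Fujii and Nishiyama (2012) and Fujii (2013) turned it into a statistical method. By counting the crossings of every level they obtained a uniformly consistent local-time estimator (LTE) of $f$, and from it estimators of the jump characteristics. Later work includes Azaïs and Muller-Gueudin (2016) and Krell (2016). Krell and Schmisser (2021) attained the minimax rate for $\lambda$ up to a logarithmic factor, and Azaïs and Denis (2025) compared the available estimators. In all of these papers the jumps are observed.

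The purpose of the present paper is to show that the crossings of *one* level are enough, if their times are kept. We observe only the binary signal $\mathbf 1_{\{X_t\ge0\}}$, as given by a threshold sensor or by a list of the periods that a company spends in deficit. No jump size is seen, and jumps which do not cross the level are not seen at all. For a known drift and smooth positive $\lambda$ and $j$, we prove the following results.

- If the process is recurrent and $(\lambda/\mu)'(0)\ne0$, the signal determines $\lambda$ on the whole line and $j$ on the whole half-line (Theorem 1).
- If also $(\log j)''(0)\neq0$, and both functions have Hölder smoothness $\beta>2$, then $n$ cycles give the $L^1$ rate $n^{-\beta/(2\beta+1)}$ on compact intervals for $j$ and for $\lambda$ above the level. For $\lambda$ below the level they give $n^{-\beta/(2\beta+3)}$ (Theorem 2).
- If $\mu$, $1/\mu$, and $\mu'$ are bounded, these rates are optimal. The first is optimal even when the whole path is observed (Theorem 3).
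- In the ergodic case, under the condition of Theorem 1 and known local bounds on $\lambda$ and $j$, the LTE at the one observed level extends to a locally uniformly consistent estimator of $f$ (Theorem 4).

Thus, above the level, reducing the path to a binary signal does not change the minimax rate, even though the jump size distribution is unknown. Exponential jumps are covered by Theorems 1 and 4 but not by Theorem 2. We do not obtain a rate for $f$.

The closest earlier work concerns queues. Bingham and Pitts (1999) estimated the service time distribution of an M/G/1 queue from its busy periods, and Hall and Park (2004) treated infinitely many servers. Jacobovic and Kobzantsev (2026) used sampled values of the workload. In these models the arrival rate is constant. Identifiability from sojourn or hitting times has been studied for Markov chains by Fredkin and Rice (1986), Kienker (1989), and de la Peña et al. (2008). For diffusions it is the subject of Krein's theory; see Kotani and Watanabe (1982). To the best of our knowledge, the recovery of a state-dependent intensity of a PDMP from such data has not been established before, even for a known $j$.

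As a preparation, we write the law of a cycle as a product of Volterra operators. The starting point is the balance between upcrossings and downcrossings used by Fujii (2013). We compare two models through kernels which are continuous analogues of Kienker's similarity transformations, and which resemble the transformation operators of Gel'fand and Levitan (1951). The main difficulty is that cycles with a single jump leave three constants undetermined in the linearized problem. We show that cycles with hidden jumps determine them. A compactness–uniqueness argument, of the kind familiar in inverse problems, then gives the stability needed for sharp rates.

## 2. Model and assumptions

We place the level at $0$ and start the record at an upcrossing. The PDMP is

$$X_t=\int_0^t\mu(X_u)\,\mathrm du-\sum_{i=1}^{N_t}Z_i,\qquad t\ge0. \tag{1}$$

The counting process $N_t$ has stochastic intensity $\lambda(X_{t-})$, and each $Z_i$ is drawn from the density $j$ independently of the past. The drift $\mu$ is known, positive, and infinitely differentiable. We assume that its flow $q_x(t)$, with $q_x(0)=x$, exists for all $t\in\mathbb R$. Put

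$$s(x)=\int_0^x\frac{\mathrm dy}{\mu(y)},\qquad \rho=\frac\lambda\mu,\qquad H(x)=\int_0^x\rho(y)\,\mathrm dy,$$

so that $s(q_x(t))=s(x)+t$.

A *model* is a pair $\theta=(\lambda,j)$ of strictly positive $C^2$ functions on $\mathbb R$ and $[0,\infty)$, respectively, with $\int j=1$. A *cycle* runs from one visit to $0$ to the next. It consists of a period of length $U$ above the level, ended by a jump, and a period of length $D$ below the level. We call $\theta$ *recurrent* if the first cycle ends after finitely many jumps almost surely (a.s.). The record then consists of independent and identically distributed pairs $(U_i,D_i)$, of which we observe the first $n$. In the ergodic case these occupy a time asymptotic to $n/\nu(0)$.

We use two conditions.

**(A)** $\rho'(0)\ne0$.

**(B)** $(\log j)''(0)\neq0$.

Condition (A) holds at every level for the stress release model with constant $\mu$ and $\lambda(x)=\mathrm e^{\alpha_0+\alpha_1x}$, $\alpha_1>0$. It also holds when $\lambda$ is constant and $\mu'(0)\ne0$. Condition (B) holds for Lomax and half-normal densities, and for nontrivial finite mixtures of exponential densities.

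Fix $R>0$, $\beta>2$, and $M>0$. Let $\Theta$ be the set of pairs of functions, $\lambda$ on $[-R,R]$ and $j$ on $[0,2R]$, such that

$$\|\lambda\|_{C^\beta}\le M,\qquad \|j\|_{C^\beta}\le M,\qquad \lambda\ge 1/M,\qquad j\ge1/M, \tag{2}$$

and $|\rho'(0)|\ge1/M$, $|(\log j)''(0)|\ge1/M$. Here $C^\beta$ is the usual Hölder space. The set $\Theta$ is compact in $C^2$. Let $\mathcal M$ be the class of recurrent models whose restrictions belong to $\Theta$. No mixing condition is imposed. Constants $C$ may change from line to line. They are uniform over $\Theta$, and otherwise may depend on the fixed models under discussion.

Some restriction on the jump size distribution is unavoidable. If it may depend arbitrarily on the state, the record of (1) is reproduced by a process which jumps once in each cycle, from $q_0(U)$ to $q_0(-D)$.

## 3. Crossing times of the PDMP

In this section we compute the law of a cycle and describe how it changes with the model.

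**Definition 1.** The *apparent jump* of a cycle is the pair $(\xi,\eta)=(q_0(U),q_0(-D))$.

The apparent jump is observable. If the cycle has just one jump, then $\xi$ and $\eta$ are the positions before and after it. We use the sets

$$S=[0,R]\times[-R,0],\qquad \Delta_+=\{0\le y\le x\le R\},\qquad\Delta_-=\{-R\le y\le x\le0\},$$

and the measure $m(\mathrm dx)=\mathrm dx/\mu(x)$, which is preserved by the flow. Kernels are composed by

$$(FG)(x,y)=\int_y^xF(x,t)G(t,y)\,m(\mathrm dt),$$

and $1$ denotes the identity. A kernel with subscript $\pm$ is taken to vanish outside $\Delta_\pm$. Define

$$\mathcal I_+F(x,y)=\int_0^{s(y)}F(q_x(-u),q_y(-u))\,\mathrm du,\qquad \mathcal I_-F(x,y)=\int_0^{-s(x)}F(q_x(u),q_y(u))\,\mathrm du$$

on $\Delta_+$ and $\Delta_-$, respectively. With $\mathcal D=\mu(x)\partial_x+\mu(y)\partial_y$ we have $\mathcal D\mathcal I_\pm F=\pm F$. The invariance of $m$ gives $\mathcal D(FG)=(\mathcal DF)G+F(\mathcal DG)$ on each triangle. Finally, let

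$$K(x,y)=A(x)\,j(x-y)\,B(y),\qquad A=\lambda\mathrm e^{-H},\quad B=\mu\mathrm e^{H}.$$

**Lemma 1.** *On $S$, the density of $(\xi,\eta)$ with respect to $m\otimes m$ is*

$$p=(1+g_+)K(1+g_-), \tag{3}$$

*where*

$$g_+=\mathcal I_+(K+g_+K),\qquad g_-=\mathcal I_-(K+Kg_-). \tag{4}$$

*The kernels $g_\pm$ are nonnegative and have $C^1(\Delta_\pm)$ norms at most $C$. In the uniform norm they depend continuously on $\theta\in C^2$.*

*Proof.* Let $(x_1,y_1),\dots,(x_N,y_N)$ be the positions before and after the jumps of a cycle. During a cycle, each level is crossed upwards as often as it is jumped over; compare Equation (8) of Fujii (2013). The integral of $\lambda(X_t)$ over the cycle is therefore $\sum_i(H(x_i)-H(y_i))$. Hence, on the set of sequences which form a cycle, the jumps have density

$$\prod_{i=1}^NK(x_i,y_i) \tag{5}$$

with respect to $m^{\otimes2N}$.

Give every piece of path the weight (5). Let $g_+(x,y)m(\mathrm dy)$ be the total weight of the paths from $0$ which have jumped at least once, have stayed positive, and are in $\mathrm dy$ at time $s(x)$. Let $g_-(x,y)m(\mathrm dy)$ be the total weight of the paths from $x<0$ which jump at least once and first reach $0$ at a time $t$ with $q_0(-t)\in\mathrm dy$. Splitting the former at their last jump and the latter at their first jump gives (4). Splitting a cycle at its unique jump across $0$ gives (3).

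In the coordinates $(s(x),s(y))$, the operators $\mathcal I_\pm$ integrate parallel to the diagonal. Thus (4) is of Volterra type, and the $i$th term of its Picard series is bounded, together with its first derivatives, by $C^i/i!$. The remaining assertions follow. ∎

Formulas (3) and (4) involve only $\lambda$ on $[-R,R]$ and $j$ on $[0,2R]$. We use them to define $p$ for any pair of positive $C^2$ functions on these intervals. We write $P_\theta$ for the measure $p\,(m\otimes m)$ on $S$.

Now take two such pairs $\theta$ and $\tilde\theta$, and put

$$v=\mathrm e^{-H}-\mathrm e^{-\tilde H},\qquad k=\tilde j-j. \tag{6}$$

Then $\tilde A-A=\mu v'$ and $\tilde B-B=\mu\mathrm e^{H+\tilde H}v$. Consequently $\tilde K-K$ equals

$$Q(x,y)=\mu(x)v'(x)\kappa_1(x,y)+v(y)\kappa_2(x,y)+k(x-y)\kappa_3(x,y), \tag{7}$$

where

$$\kappa_1=j(x-y)B(y),\qquad \kappa_2=\tilde A(x)\tilde j(x-y)\mu(y)\mathrm e^{H(y)+\tilde H(y)},\qquad\kappa_3=\tilde A(x)B(y).$$

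We keep these coefficients fixed and regard (7) as linear in $e=(v,k)$. Let $\mathcal E$ be the reflexive Banach space of pairs $e$ for which $v$ is absolutely continuous on $[0,R]$, $v(0)=0$, and

$$\|e\|=\|v'\|_{L^{3/2}(0,R)}+\|v\|_{L^{3/2}(-R,0)}+\|k\|_{L^{3/2}(0,2R)}<\infty .$$

No regularity of $v$ is required on $[-R,0)$. On $\Delta_-$ we therefore use

$$Q^0=v(y)\kappa_2+k(x-y)\kappa_3-v(x)\mathcal D\kappa_1,$$

which satisfies $Q=\mathcal D(v(x)\kappa_1)+Q^0$ when $v$ is smooth. For $e\in\mathcal E$, define $w_\pm$ by

$$w_+=\mathcal I_+(Q+w_+\tilde K-Kw_+),\qquad w_-=-v(x)\kappa_1+\mathcal I_-(Q^0+Kw_--w_-\tilde K), \tag{8}$$

and put $W=w_+\tilde K+Kw_-$ on $S$. If $v$ is $C^1$ on the negative side, the second equation becomes

$$w_-=-v(0-)\,\kappa_1\big(0,q_y(-s(x))\big)+\mathcal I_-(Q+Kw_--w_-\tilde K). \tag{9}$$

**Lemma 2.** *Equations (8) have unique solutions, which are linear in $e$ and have the following properties.*

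(i) *$|W(x,y)|\le CE(x\vee|y|)$, where $E(\zeta)=\int_0^\zeta(|v'(t)|+|v(-t)|+|k(t)|)\,\mathrm dt$.*

(ii) *For small $\zeta$ and $|x|,|y|\le\zeta$, we have $|w_\pm(x,y)|\le C\sup_{0<t\le\zeta}(|v'(t)|+|v(-t)|+|k(t)|)$.*

(iii) *$\|W\|_{C^{1/3}(S)}\le C\|e\|$. As an operator from $\mathcal E$ to $C(S)$, the map $e\mapsto W$ is norm continuous in $(\theta,\tilde\theta)$.*

*Proof.* For bounded $\phi$, a change of variables along the flow gives

$$\int_0^x\mathcal I_+G(x,t)\phi(t)\,m(\mathrm dt)=\iint_{0<y'<x'<x}G(x',y')\,\phi\big(q_{y'}(s(x)-s(x'))\big)\,m(\mathrm dx')\,m(\mathrm dy'). \tag{10}$$

There is a mirror identity for $\int_y^0\phi(t)\mathcal I_-G(t,y)\,m(\mathrm dt)$, with integration over $y<y'<x'<0$. Also,

$$\int_0^x|Q(x,y)|\,\mathrm dy\le C(|v'(x)|+E(x)),\qquad\int_y^0|Q^0(x,y)|\,\mathrm dx\le C(|v(y)|+E(|y|)). \tag{11}$$

Put $N_+(x)=\int_0^x|w_+(x,t)|\,\mathrm dt$ and $N_-(y)=\int_y^0|w_-(t,y)|\,\mathrm dt$. By (10) and (11),

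$$N_+(x)\le CE(x)+C\int_0^xN_+(t)\,\mathrm dt,\qquad N_-(y)\le CE(|y|)+C\int_y^0N_-(t)\,\mathrm dt .$$

The same estimates, applied to the Picard iterates, give existence and uniqueness among kernels with bounded $N_\pm$. Gronwall's inequality yields $N_+(\zeta)+N_-(-\zeta)\le CE(\zeta)$. Since $|W(x,y)|\le C(N_+(x)+N_-(y))$, this proves (i).

If the supremum in (ii) is finite, the iteration also converges uniformly on $|x|,|y|\le\zeta$. The terms of (8) which contain $w_\pm$ on the right are at most $C\zeta^2\sup|w_\pm|$ there. This proves (ii).

For (iii), apply (10) with $\phi=\tilde K(\cdot,y)$ and $G=Q+w_+\tilde K-Kw_+$. By (11) and the bound on $N_+$, the function $x'\mapsto\int|G(x',y')|\,\mathrm dy'$ has $L^{3/2}$ norm at most $C\|e\|$. Moving $(x,y)$ by $\delta$ changes the factor $\phi(\cdots)$ by $O(\delta)$. It changes the domain by a strip of width at most $\delta$ in $x'$, which contributes at most $C\delta^{1/3}\|e\|$ by Hölder's inequality. This deals with $w_+\tilde K$.

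The mirror argument applies to $Kw_-$. Its additional term $-\int_y^0K(x,t)v(t)\kappa_1(t,y)\,m(\mathrm dt)$ satisfies the same bound. Finally, the Picard series converge uniformly in $(\theta,\tilde\theta)$, and their terms depend continuously on $K$, $\tilde K$, the $\kappa_i$, and $\mathcal D\kappa_1$. ∎

For $e\in\mathcal E$, define on $S$

$$\mathcal Le=\frac{(1+g_+)(Q+W)(1+\tilde g_-)}{\mu(x)\mu(y)}.$$

The Volterra operators $1+g_+$ and $1+\tilde g_-$ are invertible, so $\mathcal Le=0$ is equivalent to $Q+W=0$.

**Lemma 3.** *If $e$ is given by (6), then $\mathcal Le$ is the Lebesgue density of $P_{\tilde\theta}-P_\theta$. For every $e\in\mathcal E$,*

$$\mathcal Le=v'(x)\Gamma_1+v(y)\Gamma_2+k(x-y)\Gamma_3+r_0,\qquad\|r_0\|_{C^{1/3}(S)}\le C\|e\|. \tag{12}$$

*The functions $\Gamma_i$ do not depend on $e$, have Lipschitz norms at most $C$, and are at least $1/C$. Both $\Gamma_i\in C(S)$ and the operator $e\mapsto r_0\in C(S)$ are norm continuous in $(\theta,\tilde\theta)$.*

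*Proof.* Let $e$ be given by (6), and consider

$$\bar w_+=(1+g_+)^{-1}(1+\tilde g_+)-1,\qquad \bar w_-=1-(1+g_-)(1+\tilde g_-)^{-1}.$$

By (4), $\mathcal Dg_+=(1+g_+)K$ and $\mathcal Dg_-=-K(1+g_-)$. The product rule then gives

$$\mathcal D\bar w_+=Q+\bar w_+\tilde K-K\bar w_+,\qquad\mathcal D\bar w_-=-(Q+K\bar w_--\bar w_-\tilde K).$$

Moreover, $\bar w_+(x,0)=\bar w_-(0,y)=0$. Since $v(0-)=0$, (8) and (9) show that $\bar w_\pm=w_\pm$. From (3),

$$(1+g_+)^{-1}(\tilde p-p)(1+\tilde g_-)^{-1}=(1+w_+)\tilde K-K(1-w_-)=Q+W,$$

which is the first assertion.

For (12), insert (7) and omit the common factor $1/(\mu(x)\mu(y))$. We may take

$$\Gamma_1=\mu(x)\kappa_1(1+\tilde g_-),\qquad\Gamma_2=(1+g_+)\kappa_2,\qquad\Gamma_3=\kappa_3 .$$

These are bounded below because $g_+,\tilde g_-\ge0$. The remaining terms are

$$(1+g_+)W(1+\tilde g_-),\quad g_+(v'\Gamma_1),\quad (v\Gamma_2)\tilde g_-,\quad g_+(k\kappa_3)(1+\tilde g_-),\quad (k\kappa_3)\tilde g_- .$$

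Composition with $g_+$ or $\tilde g_-$ is bounded on $C^{1/3}(S)$, so Lemma 2 controls the first term. Each of $g_+(v'\Gamma_1)$, $(v\Gamma_2)\tilde g_-$, $g_+(k\kappa_3)$, and $(k\kappa_3)\tilde g_-$ is an integral of $v'$, $v$, or $k$ against a Lipschitz function, over an interval whose endpoints are linear in $(x,y)$. Hölder's inequality bounds its $C^{1/3}$ norm by $C\|e\|$. The continuity follows from these formulas and Lemmas 1 and 2. ∎

## 4. Results

We begin with identifiability, for which we need an elementary uniqueness lemma.

**Lemma 4.** *Let $a\in C[0,R]$, $b\in C[-R,0]$, and $\gamma\in C[0,2R]$ satisfy*

$$|a(x)+b(y)+\gamma(x-y)|\le C\int_0^{x\vee|y|}\big(|a(t)|+|b(-t)|+|\gamma(t)|\big)\,\mathrm dt \tag{13}$$

*on $S$. If $b(0)=0$ and $\gamma(z)=o(z)$ as $z\to0$, then $a$, $b$, and $\gamma$ vanish identically.*

*Proof.* Taking $x=y=0$ gives $a(0)=0$. Taking $y=0$ or $x=0$, and using Gronwall's inequality, shows that the integral in (13) up to $\zeta$ is at most $C\int_0^\zeta|\gamma|$. Combining (13) at $(\zeta,-\zeta)$, $(\zeta,0)$, and $(0,-\zeta)$, we obtain

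$$|\gamma(2\zeta)-2\gamma(\zeta)|\le C\int_0^\zeta|\gamma(t)|\,\mathrm dt,\qquad\zeta\le R .$$

Thus $G(\zeta)=\sup_{0<t\le\zeta}|\gamma(t)|/t$ satisfies $G(2\zeta)\le(1+C\zeta)G(\zeta)$. Iteration gives $G(2R)\le\mathrm e^{2CR}G(2^{-i}R)$, which tends to $0$ as $i\to\infty$. Hence $\gamma=0$, and then $a=b=0$. ∎

In the rest of this section, $O(\zeta^\alpha)$ and $o(\zeta^\alpha)$ are uniform over $|x|,|y|\le\zeta$ as $\zeta\to0$.

**Theorem 1.** *Let $\theta$ and $\tilde\theta$ be pairs of positive $C^2$ functions, and let $\theta$ satisfy* (A). *If $p=\tilde p$ on $S$, then $\lambda=\tilde\lambda$ on $[-R,R]$ and $j=\tilde j$ on $[0,2R]$. In particular, a recurrent model satisfying* (A) *is determined, among all recurrent models, by the law of $(U,D)$.*

*Proof.* Put $a=\log(\tilde A/A)$, $b=\tilde H-H$, and $\gamma=\log(\tilde j/j)$, so that

$$F(x,y):=a(x)+b(y)+\gamma(x-y)=\log\frac{\tilde K(x,y)}{K(x,y)} .$$

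By Lemma 3, $\tilde K-K=-W$ on $S$. Since $|v'|\le C|a|$, $|v|\le C|b|$, and $|k|\le C|\gamma|$, Lemma 2(i) gives (13). Clearly $b(0)=0$.

It remains to examine $\gamma$ at the origin. By (4), $g_+=K(0,0)s(y)+O(\zeta^2)$ and $g_-=K(0,0)|s(x)|+O(\zeta^2)$. Therefore

$$p(x,y)=K(x,y)+\tfrac12K(0,0)^2\big(s(x)^2+s(y)^2\big)+O(\zeta^3).$$

So $p=\tilde p$ implies first that $K(0,0)=\tilde K(0,0)$, and then that $F=O(\zeta^3)$. All derivatives of $F$ up to order two therefore vanish at the origin.

From $\partial_x\partial_yF$ and $\partial_y^2F$ we get $b''(0)=0$, that is, $\tilde\rho'(0)=\rho'(0)$. Since $a+b=\log(\tilde\rho/\rho)$, the derivative $(\partial_x+\partial_y)F$ gives $\tilde\rho'(0)/\tilde\rho(0)=\rho'(0)/\rho(0)$. By (A), $\tilde\rho(0)=\rho(0)$. Hence $a(0)=b'(0)=0$, and $F=\partial_yF=0$ at the origin yields $\gamma(0)=\gamma'(0)=0$.

Lemma 4 now shows that $k=0$, $v=0$ on $[-R,0]$, and $v'=0$ on $[0,R]$. This proves the first assertion. The second follows because $R$ is arbitrary. ∎

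The first assertion needs some condition on $\rho$. If $\rho$ is constant on $[-R,R]$, then for small $c$ the pair given by $\tilde\rho=\rho+c$ and $\tilde j(z)=\rho\,\mathrm e^{cz}j(z)/\tilde\rho$ has the same kernel $K$.

Next, we turn to rates of convergence. For these we need uniqueness for the linearized problem in the space $\mathcal E$. The preceding argument does not apply, because an element of $\mathcal E$ need not be smooth across the level. This is where (B) is used.

**Lemma 5.** *Let $\tilde\theta=\theta$ satisfy* (A) *and* (B). *If $e\in\mathcal E$ and $\mathcal Le=0$, then $e=0$.*

*Proof.* Put $a=\mu v'/A$, $b=\mathrm e^Hv$, and $\gamma=k/j$. Then (7) reads

$$Q=K\cdot\big(a(x)+b(y)+\gamma(x-y)\big),$$

and $a=b'/\rho-b$ wherever $v$ is differentiable. Almost everywhere on $S$,

$$F(x,y):=a(x)+b(y)+\gamma(x-y)=-W(x,y)/K(x,y),$$

and the right-hand side is continuous. Averaging over $y$, over $x$, and then over the segments on which $x-y$ is constant shows that $a$ on $[0,R]$, $b$ on $[-R,0]$, and $\gamma$ on $[0,2R]$ have continuous versions. Write $b_0=b(0-)$. Lemma 2(i) gives (13). By Lemma 4, it suffices to prove that $b_0=0$ and $\gamma(z)=o(z)$.

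*Step 1: a symmetry.* We have $F=-\Phi_+-\Phi_-$, where

$$\Phi_+=\int_0^xw_+(x,t)\frac{A(t)}{A(x)}\frac{j(t-y)}{j(x-y)}\,m(\mathrm dt),\qquad\Phi_-=\int_y^0w_-(t,y)\frac{B(t)}{B(y)}\frac{j(x-t)}{j(x-y)}\,m(\mathrm dt).$$

Put $\sigma=(\log j)''(0)$. Writing mixed differences of $\log j$ as double integrals of $(\log j)''$, we find that

$$\frac{j(t-y)}{j(x-y)}-\frac{j(t)}{j(x)}=-(\sigma+o(1))(x-t)|y|,\qquad 0\le t\le x,$$

$$\frac{j(x-t)}{j(x-y)}-\frac{j(-t)}{j(-y)}=-(\sigma+o(1))(t-y)x,\qquad y\le t\le0.$$

Since $\Phi_+(0,y)=\Phi_-(x,0)=0$, the expression $F(x,y)-F(x,0)-F(0,y)+F(0,0)$ gives

$$\begin{aligned}\gamma(x+|y|)-\gamma(x)-\gamma(|y|)+\gamma(0)={}&|y|\int_0^x(\sigma+o(1))(x-t)w_+(x,t)\,m(\mathrm dt)\\&+x\int_y^0(\sigma+o(1))(t-y)w_-(t,y)\,m(\mathrm dt).\end{aligned} \tag{14}$$

The left-hand side is symmetric in $x$ and $|y|$.

*Step 2: reduction to three constants.* Suppose that $w_\pm=O(\zeta^\alpha)$ for an integer $\alpha\ge0$. By Lemma 2(ii), this holds for $\alpha=0$. Then $F=O(\zeta^{\alpha+1})$, and (14) is $O(\zeta^{\alpha+3})$.

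We use the argument of Hyers (1941). As $i\to\infty$, the quantity $2^i(\gamma(2^{-i}z)-\gamma(0))$ converges to a limit within $Cz^{\alpha+3}$ of $\gamma(z)-\gamma(0)$. The limit is additive and bounded near $0$, and hence linear. So

$$\gamma(z)=\gamma_0+\gamma_1z+O(z^{\alpha+3}),$$

with constants $\gamma_0$ and $\gamma_1$ which do not depend on $\alpha$. Define $e^*\in\mathcal E$ by

$$a^*(x)=-\gamma_0-b_0-\gamma_1x\quad(x>0),\qquad b^*(y)=b_0+\gamma_1y\quad(y<0),\qquad\gamma^*(z)=\gamma_0+\gamma_1z .$$

Then $a^*(x)+b^*(y)+\gamma^*(x-y)=0$ on $S$. Evaluating $F$ on the two axes shows that $a-a^*$ and $b-b^*$ are $O(\zeta^{\alpha+1})$ on their respective sides. By Lemma 2(ii),

$$w_\pm=w_\pm^*+O(\zeta^{\alpha+1}). \tag{15}$$

*Step 3: the kernels $w^*_\pm$.* On $[0,R]$ the function $b^*$ solves $(b^*)'=\rho(a^*+b^*)$ with initial value $0$. Using $a^*=(b^*)'/\rho-b^*$ on the negative side, we obtain

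$$\frac{Q^*}K=b^*(y)-b_0-\gamma_1y\quad\text{on }\Delta_+,\qquad\frac{Q^*}K=\gamma_0+\frac{\gamma_1}{\rho(x)}\quad\text{on }\Delta_- .$$

Also $v^*(0-)=b_0$. Put

$$c_0=-\kappa_1(0,0)\,b_0,\qquad c_1=\frac{K(0,0)}{\mu(0)}\Big(\gamma_0+\frac{\gamma_1}{\rho(0)}\Big),\qquad c_2=\frac{K(0,0)\rho'(0)}{2\mu(0)\rho(0)^2}\,\gamma_1 .$$

We claim that, for $\alpha=0,1,2$, if $c_i=0$ for all $i<\alpha$, then

$$w_+^*=O(\zeta^{\alpha+1}),\qquad w_-^*(x,y)=c_\alpha|x|^\alpha+O(\zeta^{\alpha+1}). \tag{16}$$

In (8) and (9), the terms containing $w_\pm^*$ on the right are smaller than $\sup|w_\pm^*|$ by a factor $O(\zeta^2)$. So it is enough to consider the other terms.

For $\alpha=0$ the claim is immediate. For $\alpha=1$ we have $b_0=0$. Then $Q^*=O(\zeta)$ on $\Delta_+$ and $Q^*=\mu(0)c_1+O(\zeta)$ on $\Delta_-$, which gives the claim. For $\alpha=2$ we also have $(b^*)'(0+)=-\rho(0)\gamma_0=\gamma_1$. Then $Q^*=O(\zeta^2)$ on $\Delta_+$ and $Q^*=2\mu(0)c_2|x|+O(\zeta^2)$ on $\Delta_-$, which again gives the claim.

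*Step 4: conclusion.* Let $\alpha\le2$, and suppose that $w_\pm=O(\zeta^\alpha)$ and $c_i=0$ for $i<\alpha$. By (15) and (16), the right-hand side of (14) equals

$$\frac{\sigma c_\alpha}{\mu(0)(\alpha+1)(\alpha+2)}\,x|y|^{\alpha+2}+o(\zeta^{\alpha+3}).$$

Its values at $(x,|y|)=(\zeta,\zeta/2)$ and $(\zeta/2,\zeta)$ must agree. Since $\sigma\ne0$ by (B), it follows that $c_\alpha=0$. Then $w_\pm=O(\zeta^{\alpha+1})$ by (15) and (16).

Applying this for $\alpha=0,1,2$ in turn gives $c_0=c_1=c_2=0$. By (A), $b_0=\gamma_0=\gamma_1=0$, as required. ∎

For a signed measure $P$ on $S$, let $P^1$, $P^2$, and $P^3$ be its images under $x$, $y$, and $x-y$, and put $F_P(x,y)=P([0,x]\times[y,0])$. Let $\ell(z)=\min(z,2R-z)$. Integrating (12), we see that the three images of the measure with density $\mathcal Le$ have densities

$$\Omega_1v'+r_1,\qquad\Omega_2v+r_2,\qquad\Omega_3k+\ell r_3. \tag{17}$$

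Here $\Omega_1$ and $\Omega_2$ are Lipschitz and lie between $1/C$ and $C$, while $\ell/C\le\Omega_3\le C\ell$.

The terms $r_1=\int(v\Gamma_2+k\Gamma_3+r_0)\,\mathrm dy$ and $r_2=\int(v'\Gamma_1+k\Gamma_3+r_0)\,\mathrm dx$ have the same properties as $r_0$. Their $C^{1/3}$ norms are at most $C\|e\|$, and as operators into the continuous functions they are norm continuous in $(\theta,\tilde\theta)$.

The term $|r_3(z)|$ is bounded by a constant times the sum of $\|r_0\|_\infty$ and averages of $|v'|$ and $|v|$. These averages are over intervals of length $\ell(z)$ which start at an endpoint of $[0,R]$ or $[-R,0]$. By Hardy's inequality,

$$\|r_3\|_{3/2}\le C\big(\|v'\|_{L^{3/2}(0,R)}+\|v\|_{L^{3/2}(-R,0)}+\|r_0\|_\infty\big). \tag{18}$$

Put $|e|_*=\|r_0\|_\infty+\|r_1\|_\infty+\|r_2\|_\infty$. This seminorm depends on $(\theta,\tilde\theta)$.

**Lemma 6.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $\theta,\tilde\theta\in\Theta$ and $e$ given by (6),*

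$$|e|_*\le\varepsilon\|e\|+C_\varepsilon\|F_{P_{\tilde\theta}-P_\theta}\|_\infty .$$

*Proof.* Otherwise there are pairs $(\theta_i,\tilde\theta_i)$ with $|e_i|_*>\varepsilon\|e_i\|+i\|F_i\|_\infty$, where $F_i=F_{P_{\tilde\theta_i}-P_{\theta_i}}$. Since $|e_i|_*\le C\|e_i\|\le C$, both $\|F_i\|_\infty/\|e_i\|$ and $\|F_i\|_\infty$ tend to $0$.

Along a subsequence, $\theta_i\to\theta$ and $\tilde\theta_i\to\tilde\theta$ in $\Theta$, and $\bar e_i=e_i/\|e_i\|$ converges weakly to some $e\in\mathcal E$. The limits have $p=\tilde p$ on $S$, so $\theta=\tilde\theta$ by Theorem 1.

By Lemma 3, the operators $\mathcal L_i\colon\mathcal E\to L^1(S)$ converge in norm to the operator $\mathcal L$ of the pair $(\theta,\theta)$. The integral of $\mathcal L_i\bar e_i$ over $[0,x]\times[y,0]$ is $F_i(x,y)/\|e_i\|$, which tends to $0$. Hence $\mathcal Le=0$, and $e=0$ by Lemma 5.

The operators which define $|\cdot|_*$ converge in norm, and they are compact by the Arzelà–Ascoli theorem. Therefore $|\bar e_i|_*\to0$, which contradicts $|\bar e_i|_*>\varepsilon$. ∎

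We now define the estimator by minimum distance, in the spirit of Yatracos (1985). Divide each of $[0,R]$, $[-R,0]$, and $[0,2R]$ into cells of length $h$. Let $\Pi_h$ be the $L^2$ projection onto the functions which are polynomials of degree at most $\lceil\beta\rceil$ on each cell. This projection extends to finite measures. Let $\ell_h$ be the step function equal on each cell to the maximum of $\ell$ there.

Choose $h_1\asymp n^{-1/(2\beta+1)}$ and $h_2\asymp n^{-1/(2\beta+3)}$ with $R/h_1$ and $R/h_2$ integers, and put

$$\|P\|_{(n)}=h_1^{-\beta}\Big(\|\Pi_{h_1}P^1\|_{3/2}+\Big\|\frac{\Pi_{h_1}P^3}{\ell_{h_1}}\Big\|_{3/2}+\|F_P\|_\infty\Big)+h_2^{-\beta-1}\|\Pi_{h_2}P^2\|_{3/2}.$$

Let $P_n$ be the restriction to $S$ of the empirical measure of the $n$ apparent jumps. We define $\hat\theta_n=(\hat\lambda_n,\hat j_n)$ to be a measurable minimizer over $\Theta$ of $\|P_n-P_\theta\|_{(n)}$. It exists because $\Theta$ is compact and the criterion is continuous.

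**Theorem 2.** *There is a constant $C$ such that, for all $n$ and all $\theta\in\mathcal M$,*

$$\mathbb E_\theta\big[\|\hat\lambda_n-\lambda\|_{L^1(0,R)}+\|\hat j_n-j\|_{L^1(0,2R)}\big]\le Cn^{-\beta/(2\beta+1)},$$

$$\mathbb E_\theta\|\hat\lambda_n-\lambda\|_{L^1(-R,0)}\le Cn^{-\beta/(2\beta+3)}.$$

*Proof.* We first bound the noise. Since $p\le C$, the pointwise variances of $\Pi_hP_n^1$ and $\Pi_hP_n^2$ are at most $C/(nh)$. That of $\Pi_hP_n^3/\ell_h$ is at most $C/(nh\ell)$. As $\int\ell^{-3/4}<\infty$, the centred versions of all three have expected $L^{3/2}$ norms at most $C(nh)^{-1/2}$. Rectangles form a Vapnik–Červonenkis class, so $\mathbb E_\theta\|F_{P_n-P_\theta}\|_\infty\le Cn^{-1/2}$; see Section 2.14 of van der Vaart and Wellner (1996). Thus $\mathbb E_\theta\|P_n-P_\theta\|_{(n)}\le C$.

Take $\tilde\theta=\hat\theta_n$, let $e$ be given by (6), and put $Y=1+\|P_{\tilde\theta}-P_\theta\|_{(n)}$. By the minimizing property, $Y\le1+2\|P_n-P_\theta\|_{(n)}$, so $\mathbb E_\theta Y\le C$. The rest of the proof is deterministic.

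Suppose that $u=\Omega\phi+\ell r$ with $\ell/C\le\Omega\le C\ell$, where we also allow $\ell\equiv1$. We claim that, for every cell $I$ and every polynomial $\pi$ of degree at most $\lceil\beta\rceil$,

$$\|\pi\|_{L^{3/2}(I)}\le C\big(\|\Pi_hu/\ell_h\|_{L^{3/2}(I)}+\|r\|_{L^{3/2}(I)}+\|\phi-\pi\|_{L^{3/2}(I)}\big). \tag{19}$$

Indeed, $\ell$ is concave, so $\ell\ge\ell_h/2$ on a subinterval of $I$ of half its length. By the equivalence of norms on polynomials,

$$\ell_h\|\pi\|_{L^{3/2}(I)}\|\pi\|_{L^3(I)}\le C\int_I\Omega\pi^2=C\int_I\big(\Pi_hu-\ell r-\Omega(\phi-\pi)\big)\pi .$$

Hölder's inequality gives (19).

The functions $v'$ and $k$ are bounded in $C^\beta$, and $v$ is bounded in $C^{\beta+1}$. Apply (19) to the three densities in (17), with Taylor polynomials for $\pi$, and sum over the cells. This gives

$$\|v'\|_{L^{3/2}(0,R)}\le C(h_1^\beta Y+|e|_*),\qquad\|v\|_{L^{3/2}(-R,0)}\le C(h_2^{\beta+1}Y+|e|_*),$$

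$$\|k\|_{3/2}\le C(h_1^\beta Y+\|r_3\|_{3/2}).$$

Since $h_2^{\beta+1}\le Ch_1^\beta$, (18) yields $\|e\|\le C(h_1^\beta Y+|e|_*)$. We absorb the last term by Lemma 6, using $\|F_{P_{\tilde\theta}-P_\theta}\|_\infty\le h_1^\beta Y$, and obtain

$$\|e\|\le Ch_1^\beta Y. \tag{20}$$

From $\lambda=A\mathrm e^H$ we have $|\tilde\lambda-\lambda|\le C(|v'|+|v|)$. The first assertion follows.

For the second, we must bound $v'$ on $[-R,0]$. Let $I$ be a cell of length $h_2$, and let $c_I$ be the value of $r_2/\Omega_2$ at its centre. By the $C^{1/3}$ bound on $r_2$, the second density in (17) equals

$$\Omega_2(v+c_I)+O(h_2^{1/3}\|e\|)\quad\text{on }I .$$

Let $\pi_I$ be the Taylor polynomial of $v$ on $I$, so that $|v-\pi_I|\le Ch_2^{\beta+1}$ and $|v'-\pi_I'|\le Ch_2^\beta$. Apply (19) with $\phi=v+c_I$ and $\pi=\pi_I+c_I$, and use $\|\pi_I'\|_{L^{3/2}(I)}\le Ch_2^{-1}\|\pi_I+c_I\|_{L^{3/2}(I)}$. Summation over the cells gives

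$$\|v'\|_{L^{3/2}(-R,0)}\le C\big(h_2^\beta Y+h_2^{-2/3}\|e\|\big).$$

Now $h_1^\beta\asymp h_2^{\beta+2\beta/(2\beta+1)}\le Ch_2^{\beta+2/3}$. By (20), the right-hand side is therefore at most $Ch_2^\beta Y$. This completes the proof. ∎

The next result shows that these rates are optimal.

**Theorem 3.** *Suppose that $\mu$, $1/\mu$, and $\mu'$ are bounded, and that $M$ is large enough, depending on $\mu$, $\beta$, and $R$. Then there is a constant $c>0$ such that, for all large $n$ and all estimators $(\hat\lambda,\hat j)$ based on $(U_i,D_i)_{i\le n}$,*

$$\sup_{\mathcal M}\mathbb E_\theta\|\hat\lambda-\lambda\|_{L^1(0,R)}\ge cn^{-\beta/(2\beta+1)},\qquad\sup_{\mathcal M}\mathbb E_\theta\|\hat j-j\|_{L^1(0,2R)}\ge cn^{-\beta/(2\beta+1)},$$

$$\sup_{\mathcal M}\mathbb E_\theta\|\hat\lambda-\lambda\|_{L^1(-R,0)}\ge cn^{-\beta/(2\beta+3)}.$$

*The first two bounds remain true for estimators which use the whole path of the $n$ cycles.*

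*Proof.* Let $\theta_0$ be given by $\rho_0(x)=2+\tanh x$ and $j_0(z)=3(1+z)^{-4}$. Take a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. Divide a fixed compact interval $I$ into cells $[z_i,z_i+h]$. For a vector $\omega$ of zeros and ones, put

$$\psi_\omega(x)=\varepsilon h^\beta\sum_i\omega_i\,\psi\Big(\frac{x-z_i}h\Big).$$

For the three bounds we define $\theta_\omega$ by, respectively, adding $\psi_\omega$ to $\rho_0$ with $I\subset(0,R)$, adding it to $j_0$ with $I\subset(0,2R)$, and adding it to $\rho_0$ with $I\subset(-R,0)$. For small $\varepsilon$ and large $M$, the restrictions of all these models lie in $\Theta$.

Their cycles have uniformly bounded mean length. Indeed, the generator maps $x^2$ to $2x\mu(x)(1-\rho(x)\mathbb EZ_1)+\lambda(x)\mathbb EZ_1^2$, and $\mathbb EZ_1$ is close to $\frac12$. This function is bounded above, and is at most $-1$ outside a fixed compact interval. By Dynkin's formula, the mean cycle length is at most a constant times the mean time that a cycle spends in that interval. From any point of the interval, the cycle ends within a fixed time with probability bounded below. Hence $\mathbb E_{\theta_\omega}(U+D)\le C$, and $\theta_\omega\in\mathcal M$.

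We use two standard facts; see Lemma 2.9 and Theorem 2.5 of Tsybakov (2009). First, there are at least $\mathrm e^{c/h}$ vectors $\omega$, including $0$, any two of which differ in at least one eighth of their coordinates. The corresponding functions are at $L^1$ distance at least $c\varepsilon h^\beta$. Secondly, if the Kullback–Leibler divergence of the data under each $\theta_\omega$ from the data under $\theta_0$ is at most one tenth of the logarithm of the number of alternatives, then the maximal risk is at least a constant times this distance. So it suffices to bound each divergence by $C\varepsilon^2/h$, with $C$ independent of $\varepsilon$, and then to take $\varepsilon$ small.

In the first two cases, the likelihood formula for marked point processes shows that the divergence of the whole path of one cycle is at most $C\|\psi_\omega\|_\infty^2\mathbb E_{\theta_\omega}(U+D)\le C\varepsilon^2h^{2\beta}$. Taking $h\asymp n^{-1/(2\beta+1)}$ proves the first two bounds.

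In the third case, $b=H_\omega-H_0$ vanishes outside $I$ and satisfies $\|b\|_\infty\le C\varepsilon h^{\beta+1}$. We show that the divergence of $(U,D)$ is at most $C\|b\|_\infty^2$. The choice $h\asymp n^{-1/(2\beta+3)}$ then completes the proof.

Let $\tau$ be half the time that the flow takes from the top of $I$ to $0$. Let $T_1$ be the first time that the process is in $I$, and let $T_{l+1}$ be the first such time at or after $T_l+\tau$. Reveal the whole path outside the windows $(T_l,T_l+\tau)$. Within each window reveal only the number $N$ of jumps and their setbacks $d_i=s(x_i)-s(y_i)$, where $x_i$ and $y_i$ are the positions before and after the $i$th jump. These data determine the state at the end of the window.

The process is negative during a window, so $(U,D)$ is a function of what has been revealed. Outside the windows the two models have the same dynamics, and a cycle contains at most $D/\tau$ windows. By the chain rule, it is enough to bound the divergence of $(N,d)$ in one window by $C\|b\|_\infty^2$, uniformly in the starting point $y_0\in I$.

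If the jumps occur at times $t_1<\dots<t_N$ within the window, then

$$x_i=q_{y_0}(t_i-d_1-\dots-d_{i-1}),\qquad y_i=q_{x_i}(-d_i),$$

and the final state is $y_*=q_{y_0}(\tau-\sum_id_i)$. The density of $(N,d)$ is

$$\mathrm e^{H(y_0)-H(y_*)}\int_{0<t_1<\dots<t_N<\tau}\prod_{i=1}^NK(x_i,y_i)\,\mathrm dt_1\cdots\mathrm dt_N. \tag{21}$$

For fixed $d$, the $i$th factor depends on $t_i$ alone. Under $\theta_0$, call it $\phi_i(t_i)$. Since $\mu$, $\mu'$, $\lambda_0$, $\lambda_0'/\lambda_0$, and $j_0'/j_0$ are bounded, we have $|\phi_i'/\phi_i|\le C$. In particular, $\sup\phi_i\le C\inf\phi_i$ on $[0,\tau]$. Under $\theta_\omega$, the factor is multiplied by $1+u_i$, where $|u_i|\le1$ and

$$u_i=\Big(1+\frac{b'(x_i)}{\rho_0(x_i)}\Big)\mathrm e^{b(y_i)-b(x_i)}-1=\frac1{\lambda_0(x_i)}\frac{\mathrm d}{\mathrm dt_i}b(x_i)+O(\|b\|_\infty).$$

Integration by parts shows that the integral of $\phi_iu_i$ over any subinterval of $[0,\tau]$ is at most $C\|b\|_\infty\sup\phi_i$ in absolute value. Now write

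$$\prod_i(1+u_i)-1=\sum_iu_i\prod_{l<i}(1+u_l),$$

and integrate the $i$th term first in $t_i$. The integral in (21) changes by at most

$$CN2^N\|b\|_\infty\frac{\tau^{N-1}}{(N-1)!}\prod_i\sup\phi_i,$$

while under $\theta_0$ it is at least $(\tau^N/N!)\prod_i\inf\phi_i$. The prefactor in (21) changes by a factor $1+O(\|b\|_\infty)$. So the likelihood ratio of $(N,d)$ is within $C^{N+1}\|b\|_\infty$ of $1$.

Since $\lambda_0$ is bounded, $N$ is dominated by a Poisson variable under $\theta_0$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $\|b\|_\infty^2\mathbb E_{\theta_0}C^{2N+2}\le C\|b\|_\infty^2$. ∎

Finally, we return to the stationary density. Let $L(x)$ be the number of visits to $x$ during $[0,U+D)$. If $\mathbb E_\theta(U+D)<\infty$, the process is ergodic, and the cycle formula for regenerative processes gives

$$f(x)=\frac{\mathbb E_\theta L(x)}{\mu(x)\,\mathbb E_\theta(U+D)} .$$

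Let $\mathcal C$ be a known class of recurrent models which, for every $R$, satisfy (2) with a common constant $M(R)$. Choose $\check\theta_n\in\mathcal C$ so that the distribution function of $(\xi,\eta)$ under $\check\theta_n$ minimizes, to within $1/n$, the uniform distance from the empirical one. A measurable choice can be made from a countable dense subset. We define

$$\hat f_n(x)=\frac{n\,\mathbb E_{\check\theta_n}L(x)}{\mu(x)\sum_{i=1}^n(U_i+D_i)} .$$

Since $L(0)=1$, the value $\hat f_n(0)$ is the LTE at the observed level.

**Theorem 4.** *If $\theta\in\mathcal C$ satisfies* (A) *and $\mathbb E_\theta(U+D)<\infty$, then, for every $R>0$,*

$$\sup_{|x|\le R}|\hat f_n(x)-f(x)|\to0\quad\text{a.s.}$$

*Proof.* By the Glivenko–Cantelli theorem, the distribution function of $(\xi,\eta)$ under $\check\theta_n$ converges uniformly to that under $\theta$, a.s. Fix such an outcome. Every subsequence of $\check\theta_n$ has a further subsequence which converges locally in $C^2$ to a pair of positive functions. By Lemma 1, this limit has the same $p$ as $\theta$ on every square $S$, so it equals $\theta$ by Theorem 1. Hence $\check\theta_n\to\theta$ locally uniformly.

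The densities (5) therefore converge pointwise. By recurrence they are all probability densities, so Scheffé's lemma shows that the law of the whole cycle converges in total variation.

By the strong Markov property, $L(x)$ is geometric given $L(x)\ge1$. Thus

$$\mathbb EL(x)=\frac{\mathbb P(L(x)\ge1)^2}{\mathbb P(L(x)=1)} .$$

Under $\theta$ the denominator is bounded below on $[-R,R]$, because with positive probability the cycle has just one jump, from above $R$ to below $-R$. It follows that $\mathbb E_{\check\theta_n}L(x)\to\mathbb E_\theta L(x)$ uniformly on $[-R,R]$. The strong law of large numbers for $U_i+D_i$ completes the proof. ∎
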